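# How close to clustering can backtrack-free heuristics get in random k-XORSAT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altarelli, Monasson and Zamponi showed that poissonian DPLL heuristics without backtracking fail on random $k$-XORSAT before the clustering threshold $\alpha_c$. I prove that for every $k\ge3$ the Generalized Unit Clause rule is exactly optimal in this class. Its threshold is $(\log k+\kappa+o(1))/k$ for a constant $\kappa$, so it misses $\alpha_c$ by about $(\log\log k)/k$. I then consider non-poissonian heuristics that also know the number of occurrences of every variable. For every $k\ge3$ these too stop strictly before $\alpha_c$. For all sufficiently large $k$, unit propagation combined with assigning a most frequent variable is exactly optimal among them, and it misses $\alpha_c$ by $(1+o(1))/k$. In both classes, the positions of a variable are revealed only when it is assigned, and right-hand sides are read only in unit clauses.

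## Introduction

A recurring question in the statistical mechanics of optimization is how the geometry of the solutions of a random problem limits the algorithms that search for them. Random $k$-XORSAT is a good place to ask it, because its phase diagram is known exactly. Its solutions split into clusters at a ratio $\alpha_c(k)$ of clauses to variables. Below this ratio, reversing the leaf-removal procedure gives an order in which the variables can be assigned without backtracking [3, 4]. Computing that order requires reading the formula in advance, whereas the usual DPLL heuristics discover the formula as they go.

Chapter 4 of Altarelli's thesis [1], based on work with Monasson and Zamponi [2], studies the *poissonian* heuristics, which choose the next variable from the clause lengths alone. It shows that they all fail before $\alpha_c$. It argues that the Generalized Unit Clause rule (GUC) reaches $\alpha_c$ to leading order at large $k$, and it leaves open the case of heuristics that use the numbers of occurrences of the variables.

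In this paper I determine how far each kind of heuristic can go. For large $k$ the outcome is the following.

| Information used | Rule | $k\times$ threshold |
|---|---|---|
| Clause lengths | GUC, optimal by Theorem 1 | $\log k+\kappa+o(1)$ |
| Lengths and occurrences | Most Occurrences, optimal by Theorem 3 | $\log k+\log\log k+o(1)$ |
| The whole formula | Reversed leaf removal [3, 4] | $\log k+\log\log k+1+o(1)$ |

Section 1 gives the definitions and the statements. Section 2 proves one criterion for failure and one for success, and Section 3 applies them to poissonian heuristics. Section 4 shows that a heuristic using occurrences can be controlled by a trajectory in a square, although its state has infinitely many coordinates. Sections 5 and 6 construct curves in this square that no successful trajectory can cross. Section 7 lists what remains open.

## 1. Problem definition and previously established results

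### 1.1 Formulae and heuristics

Fix $k\ge3$ and $\alpha>0$, and write $D=k\alpha$. A random formula has $N$ boolean variables and $M=\lfloor\alpha N\rfloor$ independent clauses. Each clause has $k$ *slots*, filled with distinct uniformly chosen variables, and requires their sum modulo 2 to equal a uniform right-hand side. The *degree* of a variable is its number of occurrences. "With high probability" (w.h.p.) refers to $N\to\infty$ with $k$ and $\alpha$ fixed.

Variables are assigned one at a time, irrevocably. A slot is *open* while its variable is unassigned. The *length* of a clause is its number of open slots, and a *unit clause* has length 1. The degree of an unassigned variable never changes.

At each step a heuristic *names* either an unassigned variable or an open slot. The named variable, or the variable in the named slot, is assigned, and all the slots containing it are revealed.

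- A heuristic is **poissonian** if what it names depends only on the slots revealed so far and on private random bits.
- It is **degree-aware** if what it names may also depend on the degrees of all the variables.

The value assigned may depend on the same information and on the right-hand sides of clauses that have already become unit. A heuristic *succeeds* if the final assignment satisfies the formula. The order of assignment does not depend on the values, so I let every run continue to the end, even after a contradiction.

The first class contains the heuristics of [1, 2], and the second contains the first. Two rules will be important.

- **GUC** names an open slot in a shortest nonempty clause.
- **MO** (Most Occurrences) names the slot of a unit clause if there is one. Otherwise it names an unassigned variable of largest degree.

Both satisfy a unit clause whenever they name its slot.

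### 1.2 Known results

The clustering threshold [3, 4, 5, 6] is $\alpha_c=D_c/k$, where

$$D_c=\min_{0<u<1}\frac{-\log u}{(1-u)^{k-1}}. \tag{1}$$

The optimality of GUC among poissonian heuristics is asserted in [2]. As [1] explains, the argument at finite $k$ is a local optimization that only makes the claim plausible. At large $k$ it rests on a scaling assumption checked numerically, and the data are fitted by $(\log k+2.15)/k$.

Later rigorous work concerns particular rules. Connamacher [7] obtained thresholds for DPLL driven by the Unit Clause rule and by GUC. Chatterjee et al. [8] proved that Belief Propagation guided decimation has the Unit Clause threshold, which is asymptotic to $e/k$. Yung [9] proved that certain sequential local algorithms with a random variable order fail above $\alpha_c$. What is new here is the exact optimum over whole classes of selection rules, together with its expansion in $k$.

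Several ideas come from elsewhere. Achlioptas and Sorkin [10] optimized over a class of myopic algorithms for random 3-SAT, and a degree-greedy rule for that problem was analyzed in [11]. The treatment of unit clauses as a queue follows Frieze and Suen [12]. The role of degree-two variables in greedy triangulation appears in Richardson and Urbanke [13]. The random labels of Section 4 are a two-sided version of devices used by Kim [14] and by Janson and Luczak [15].

### 1.3 Statement of the results

For a bounded nonnegative function $f$ on $[0,\infty)$, define

$$(\Phi_jf)(s)=\max_{0\le r\le s}\int_r^s e^{-j(s-y)}\bigl(jf(y)-1\bigr)\,dy .$$

This is the solution of $h'=j(f-h)-1$, $h(0)=0$, reflected at zero in the sense of Skorokhod. Set

$$h_k(s)=(D-s)_+,\qquad h_j=\Phi_jh_{j+1}\quad(2\le j<k),\qquad m_k(D)=\sup_s h_2(s). \tag{2}$$

**Theorem 1.** *For every $k\ge3$ the equation $m_k(D)=1$ has a unique solution $D_P(k)$.*

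1. *If $k\alpha<D_P(k)$, GUC succeeds with probability bounded away from zero.*
2. *If $k\alpha>D_P(k)$, every poissonian heuristic fails w.h.p.*
3. *There is a constant $\kappa$ such that $D_P(k)=\log k+\kappa+O\bigl(\sqrt{(\log k)/k}\bigr)$.*

**Theorem 2.** *For every $k\ge3$ there is $\varepsilon_k>0$ such that every degree-aware heuristic fails w.h.p. when $\alpha>\alpha_c(k)-\varepsilon_k$.*

**Theorem 3.** *For every sufficiently large $k$ there is a number $D_*(k)$ with the following properties.*

1. *If $k\alpha<D_*(k)$, MO succeeds with probability bounded away from zero.*
2. *If $k\alpha>D_*(k)$, every degree-aware heuristic fails w.h.p.*
3. *As $k\to\infty$, we have $D_c(k)-D_*(k)\to1$ and*

$$D_*(k)=\log k+\log\log k+(1+o(1))\Bigl(\frac3{\log k}\Bigr)^{2/3}.$$

Section 6.1 gives an explicit equation for $D_*(k)$.

## 2. Conditions for failure and for success

In the proofs I fill the $kM$ slots independently, allowing a variable to repeat within a clause. The original model is recovered by conditioning on the absence of repetitions, an event whose probability tends to $e^{-\alpha k(k-1)/2}>0$. Statements that hold w.h.p. therefore transfer to it. The success event of Section 2.2 will itself exclude repetitions.

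In a residual formula, let $A$ be the number of open slots, $C_j$ the number of clauses of length $j$, and $N_\ell$ the number of unassigned variables of degree $\ell$. Put

$$\rho_j=\frac{jC_j}{A},\qquad w_i=\frac{(i+1)N_{i+1}}{A},\qquad \nu=\sum_{i\ge0}iw_i .$$

Give a variable of degree $\ell$ exactly $\ell$ *copies*. Conditionally on the degrees and on the history, the open slots are matched uniformly with the copies of the unassigned variables.

### 2.1 Failure

The *excess* of a residual formula is the maximum, over sets $\mathcal S$ of nonempty clauses, of $|\mathcal S|$ minus the number of variables in their open slots.

Fix the slots of a formula without repetitions and the private random bits. This fixes the order of assignment. When a clause becomes unit, it forces a value on its last variable. Its right-hand side has not been read before, so the $M$ forced values are independent and uniform. If the excess is $x$ at some time, the clauses have at most $M-x$ distinct last variables, and the forced values are consistent with probability at most $2^{-x}$.

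Thus *a heuristic fails w.h.p. if the excess reaches $\log N$ w.h.p.*

I shall use Theorem 2.3 of [15]. Consider a configuration multigraph on $n$ vertices whose squared degrees sum to $O(n)$. Suppose its degree distribution converges to a law $(p_\ell)$ with $p_1>0$, mean $\lambda$ and generating function $g$, and that $\sum\ell(\ell-2)p_\ell>0$. Then $g'(\xi)=\lambda\xi$ for a unique $\xi\in(0,1)$, and w.h.p. the largest component has $(1-g(\xi)+o(1))n$ vertices and $(\lambda(1-\xi^2)/2+o(1))n$ edges.

The edges of this component outnumber its vertices by a linear amount, because $g'$ is strictly convex and hence

$$\frac{\lambda(1-\xi^2)}2-\bigl(1-g(\xi)\bigr)=\int_\xi^1\bigl(\lambda x-g'(x)\bigr)\,dx>0. \tag{3}$$

**Lemma 4.** *Consider uniformly matched residual formulae in which all $N_\ell/N$ and $C_j/N$ converge, $A/N$ has a positive limit, and $\sum\ell^3N_\ell=O(N)$. If in the limit $\rho_1\nu>0$ or $(\rho_1+\rho_2)\nu>1$, the excess is $\Omega(N)$ w.h.p.*

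*Proof.* In the first case, $N_\ell=\Omega(N)$ for some $\ell\ge2$. By Chebyshev's inequality, $(\rho_1^\ell+o(1))N_\ell$ of these variables have all their copies in unit clauses. Each contributes $\ell-1$ to the excess.

In the second case, choose $p<\rho_1+\rho_2$ with $p\nu>1$. Select $(p/2+o(1))A$ disjoint pairs of slots, each forming either a clause of length 2 or two unit clauses. Regard each pair as an edge between its variables.

The copies matched to these slots form a uniform subset, and given this subset the edges form a configuration multigraph. Its limiting degree law is that of the unassigned variables, thinned with retention probability $p<1$. This law has $p_1>0$, and $\sum\ell(\ell-2)p_\ell$ has the sign of $p\nu-1$. Every edge accounts for at least one clause, so (3) completes the proof. ∎

### 2.2 Success

Consider a heuristic that names and satisfies a unit clause whenever there is one. Let $\mathcal F_T$ be its information after $T$ steps, $Q_T$ the number of unit clauses at that time, and $X_T$ the degree of the next variable assigned.

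Call a step *bad* if its variable occupies two slots of one clause, or the slots of two unit clauses. If no step is bad, the formula has no repetitions and the heuristic succeeds. Let $b_T$ be the probability, given $\mathcal F_T$, that step $T+1$ is bad.

**Lemma 5.** *Let $\delta,C>0$ be constants and $\sigma\le N$ a stopping time. Suppose that:*

- *(a) for $T<\sigma$ with $Q_T>0$,*
$$\mathbb E[Q_{T+1}-Q_T\mid\mathcal F_T]\le-\delta,\qquad \mathbb E[X_T^2\mid\mathcal F_T]\le C,\qquad b_T\le CQ_T/N;$$
- *(b) the $b_T$ with $T<\sigma$ and $Q_T=0$ are at most $1/2$ and have sum at most $C$;*
- *(c) w.h.p. $\sum_TX_T^2\le CN$ and no step after $\sigma$ is bad.*

*Then the probability that no step is bad is bounded away from zero.*

*Proof.* Put $B=C/\delta$. Let $\zeta$ be the first $T$ such that $T=\sigma$, or $Q_T>N^{2/3}$, or $\sum_{t<T}Q_t>BN$. Since $|Q_{T+1}-Q_T|\le X_T$, summing the increments of $Q_T^2$ gives

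$$Q_\zeta^2+2\delta\sum_{T<\zeta}Q_T\le\sum_{T<\zeta}X_T^2+2W .$$

Here $W$ is the martingale part of $\sum_{T<\zeta}Q_T(Q_{T+1}-Q_T)$, and

$$\mathbb EW^2\le CN^{2/3}(BN+N^{2/3})=o(N^2).$$

So $Q_\zeta^2+2\delta\sum_{T<\zeta}Q_T\le(C+o(1))N$ w.h.p., which forces $\zeta=\sigma$.

For large $N$, each $b_T$ with $T<\zeta$ is at most $1/2$, and their sum is at most $C(B+2)$. The stopped martingale

$$\prod_{T<\zeta}\frac{\mathbb I[\text{step }T+1\text{ is not bad}]}{1-b_T}$$

has mean 1 and is at most $e^{2C(B+2)}$. It is therefore nonzero with probability at least $e^{-2C(B+2)}$. Now use (c). ∎

## 3. Optimality of GUC among poissonian heuristics

The clause densities of two heuristics are hard to compare directly. I shall instead count slots cumulatively, which makes the equations of motion monotone.

### 3.1 Comparison of the trajectories

After $T$ steps, let $n=N-T$ and $s=\log(N/n)$. Let $A_j$ be the number of open slots in clauses of length at most $j$. Regard $H_j=A_j/n$ as a step function of $s$, and note that $H_{k+1}=H_k$.

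**Proposition 6.** *Fix $S<\infty$. Every poissonian heuristic satisfies $H_j(s)\ge h_j(s)-o(1)$ for $2\le j\le k$ and $s\le S$. GUC satisfies $H_j(s)=h_j(s)+o(1)$. The errors tend to zero in probability, uniformly in $s$.*

*Proof.* Given the history, the open slots hold independent uniform unassigned variables. Each open slot other than a named one is therefore closed in the next step independently, with probability $1/n$. In particular $X_T$ has bounded conditional moments, and the expected number of clauses losing two or more slots is $O(1/N)$.

Closing one slot in a clause of length $i$ changes $A_j$ by $-1$ if $i\le j$, by $j$ if $i=j+1$, and by $0$ otherwise. Let $\chi_j$ be the conditional expectation of this change for the named slot, counting zero when a variable is named. Then

$$\mathbb E[\Delta A_j\mid\mathcal F_T]=j(H_{j+1}-H_j)-H_j+\chi_j+O(1/N). \tag{4}$$

Since $\Delta H_j=(\Delta A_j+H_j)/(n-1)$, it follows that

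$$\mathbb E[\Delta H_j\mid\mathcal F_T]=\frac{j(H_{j+1}-H_j)+\chi_j}{n}+O(N^{-2}). \tag{5}$$

Always $\chi_j\ge-1$. For GUC, equality holds whenever $A_j>0$.

Let $j<k$. Sum the increments of $e^{js}H_j$, using $\Delta s=1/n+O(N^{-2})$. The martingale part has variance $O(1/N)$, so it is uniformly $o(1)$ by Doob's inequality. Uniformly in $r\le s\le S$, we obtain

$$H_j(s)\ge e^{-j(s-r)}H_j(r)+\int_r^se^{-j(s-y)}\bigl(jH_{j+1}(y)-1\bigr)dy-o(1). \tag{6}$$

Hence $H_j\ge\Phi_jH_{j+1}-o(1)$.

For GUC, take $r$ to be the last step up to $s$ at which $A_j=0$. Then $\chi_j=-1$ in all subsequent steps but the first, so (6) is an equality up to $o(1)$. This gives $H_j\le\Phi_jH_{j+1}+o(1)$.

For $j=k$, (5) gives $H_k\ge D-s-o(1)$, with equality for GUC until the formula is empty. This proves both claims for $j=k$. Each $\Phi_j$ is monotone and 1-Lipschitz in the supremum norm, so downward induction proves them for all $j$. ∎

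### 3.2 The threshold

Let $\tau_{j,k}$ be a sum of independent exponential variables of rates $j,\dots,k-1$. Taking $r=0$ in the definition of $\Phi_j$ and using $\int_0^se^{-j(s-y)}(jy+1)dy=s$, downward induction gives

$$h_j(s)\ge D\,\mathbb P[\tau_{j,k}\le s]-s. \tag{7}$$

So $m_k$ is unbounded. It is also continuous and satisfies $m_k(D)\le D$. For $c\ge1$ we have $(cD-s)_+\ge c(D-s)_+$ and $\Phi_j(cf)\ge c\,\Phi_jf$, hence $m_k(cD)\ge c\,m_k(D)$. Therefore $m_k$ equals 1 at a unique point $D_P(k)\ge1$, is smaller than 1 before it, and is larger than 1 after it.

Suppose $D>D_P(k)$, and choose $s$ with $h_2(s)>1$. At that time the degrees of the unassigned variables are asymptotically Poisson with mean $H_k$. Thus $(\rho_1+\rho_2)\nu=H_2+o(1)$, which exceeds 1 by a constant w.h.p. by Proposition 6. Lemma 4 applies along every subsequence of such states on which the clause densities converge. So every poissonian heuristic fails w.h.p.

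Suppose $D<D_P(k)$, and write $m_k(D)=1-3\delta$. Run GUC, and let $\sigma$ be the first step at which $H_2>1-2\delta$ or $s\ge D+1$. Before $\sigma$, equation (4) with $j=1$ gives the drift required in Lemma 5, and $b_T=O((1+Q_T)/N)$. By Proposition 6, w.h.p. we stop at $s\ge D+1$. The formula is then empty, since otherwise $H_k=D-s+o(1)<0$. The squared degrees sum to $O(N)$ w.h.p., so Lemma 5 applies.

This proves parts 1 and 2 of Theorem 1. As a check, for $k=3$ we have $h_2(s)=D-s-De^{-2s}$ until this function returns to zero. The threshold equation becomes $6\alpha-\log(6\alpha)=3$, which is the equation found for GUC in [1].

### 3.3 Large $k$ expansion

Definition (2) also makes sense for $k=2$, where it gives $D_P(2)=1$.

**Lemma 7.** *For $2\le k<k'$,*

$$D_P(k+1)\ge D_P(k)+\frac1k,\qquad
\Bigl(1-\frac1k\Bigr)D_P(k')\le D_P(k)+\sum_{j=k}^{k'-1}\frac1j+\sqrt{\frac{8\log k}{k}} .$$

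*Proof.* Let $\Psi(f)=\sup_s(\Phi_2\cdots\Phi_{k-1}f)(s)$. Each $\Phi_j$ is monotone and is a supremum of affine maps, so $\Psi$ is monotone and satisfies Jensen's inequality. Each $\Phi_j$ also commutes with *delays*, that is, shifts to the right padded with zero. So $\Psi$ is unchanged by delays.

For clause length $k+1$ and $D\ge1$, we have

$$h_k(s)\le\int_0^ske^{-k(s-y)}\Bigl(D-\frac1k-y\Bigr)_+dy .$$

The right-hand side is an average of delays of $(D-1/k-s)_+$. Hence $m_{k+1}(D)\le m_k(D-1/k)$, which is the first claim.

For the second, put $\mu=\sum_{j=k}^{k'-1}1/j$ and $\eta=\sqrt{8(\log k)/k}\le2$. For $0\le\theta\le k/2$,

$$\mathbb E\,e^{\theta(\tau_{k,k'}-\mu)}=\prod_{j=k}^{k'-1}\frac{e^{-\theta/j}}{1-\theta/j}\le\exp\sum_{j\ge k}\frac{\theta^2}{j^2}\le e^{2\theta^2/k}.$$

Taking $\theta=\eta k/4$ gives $\mathbb P[\tau_{k,k'}>\mu+\eta]\le1/k$.

Now use (7) for clause length $k'$. It shows that $h_k$ dominates the delay by $\mu+\eta$ of $(D'-s)_+$, where $D'=(1-1/k)D-\mu-\eta$. Thus $m_{k'}(D)\ge m_k(D')$ whenever $D'>0$. Taking $D=D_P(k')$ gives $D'\le D_P(k)$. ∎

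By the first inequality, $d_k=D_P(k)-\sum_{j<k}1/j$ is nondecreasing. The second, with $k=2$, gives $D_P(k')=O(\log k')$. With $k'=k^2$ it then gives

$$d_{k^2}-d_k=O\bigl(\sqrt{(\log k)/k}\bigr).$$

Summing along $k,k^2,k^4,\dots$ shows that $d_k$ converges to a finite limit, with an error of the same order. Part 3 of Theorem 1 follows, with $\kappa$ equal to this limit plus Euler's constant.

## 4. Trajectories generated by degree-aware heuristics

From now on I condition on the degrees. Let $Z$ be a Poisson variable of mean $D$, and write $\pi_i=\mathbb P[Z=i]$. We may assume that initially $N_\ell/N\to\pi_\ell$, that $\sum\ell^3N_\ell=O(N)$, and that all degrees are at most $\log N$, since these properties hold in probability.

### 4.1 Reduction to two parameters

Give each slot and each copy an independent uniform label in $[0,1]$, hidden from the heuristic. Starting from $u=v=1$, generate the matching during the run as follows.

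- When a slot is named, match it to the unmatched copy with the largest label, and set $v$ to that label.
- Match each remaining copy of the variable being assigned to the unmatched slot with the largest label, and set $u$ to that label.

Given the past, including the values of $u$ and $v$, the unmatched labels are independent. They are uniform on $[0,u]$ for slots and on $[0,v]$ for copies. Every partner is therefore chosen uniformly, and the remaining matching is uniform given this past.

When $A$ pairs remain, the next pairing of either kind multiplies $uv$ by the maximum of $A$ fresh uniform variables. The successive values of $uv$ are thus distributed as the decreasing order statistics of $kM$ uniform variables, *whatever the heuristic does*.

Put $K=k-1$ and $q_i(u)=\mathbb P[\mathrm{Bin}(K,u)\ge i]$. Unassigned variables have all their labels below $v$, and open slots have labels below $u$. The Glivenko–Cantelli theorem and the identity $(i+1)\pi_{i+1}=D\pi_i$ now give, for each fixed $i$,

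$$\frac{A}{DN}=uv+o(1), \tag{8}$$

$$\frac{(i+1)N_{i+1}}{DN}\le\pi_iv^{i+1}+o(1), \tag{9}$$

$$\frac1{DN}\sum_{j>i}jC_j\le u\,q_i(u)+o(1). \tag{10}$$

The errors tend to zero in probability, uniformly over the run.

There is equality in (9) as long as no variable of degree $i+1$ has been named. There is equality in (10), for $i\ge1$, if slots are named only in unit clauses. Indeed, such a clause has at most one label below $u$, and in every other clause the open slots are exactly those with labels below $u$.

Finally, a step changes $A$ by at most $\log N$, and $u,v$ are nonincreasing. By (8), their jumps are $o(1)$ as long as $uv$ stays bounded below.

### 4.2 Bounds on the values of $\alpha$ for which a heuristic can succeed

For integers $L\ge1$, define

$$P_L(v)=\mathbb E\bigl[(L-Z)_+v^Z\bigr],\qquad
R_L(u,v)=\Bigl(1-\frac{q_2(u)}v\Bigr)\Bigl(L-\frac{P_L(v)}u\Bigr).$$

Call a point $(u,v)\in(0,1]^2$ *forbidden* if one of the following holds:

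- **(F1)** $u>e^{-D(1-v)}$;
- **(F2)** $v>q_1(u)$ and $u>e^{-D}$;
- **(F3)** $v>q_2(u)$ and $R_L(u,v)>1$ for some $L$.

These conditions are open in $(D,u,v)$. They persist when $D$ increases, because $(L-i)_+v^i$ is nonincreasing in $i$.

A *barrier* is a relatively open set $O\subset[0,1]^2$ such that $(1,1)\in O$, the product $uv$ is bounded away from zero on $O$, and every point of the relative boundary of $O$ is forbidden.

**Proposition 8.** *If a barrier exists for $D=D_0$, there is $D_1<D_0$ such that every degree-aware heuristic fails w.h.p. for every $D\ge D_1$.*

*Proof.* By compactness of the boundary and monotonicity in $D$, the same set $O$ is a barrier for all $D\ge D_1$, for some $D_1<D_0$. Fix such a $D$.

Stop after the first step that leaves $O$. By Section 4.1, w.h.p. this step exists and ends within $o(1)$ of the boundary. Consider any sequence of stopped states with this property for which the errors in (8)–(10) tend to zero. Pass to a subsequence on which $(u,v)$ and all the densities converge. The limit point is forbidden, and in the limit

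$$w_i\le\frac{\pi_iv^i}{u},\qquad \sum_iw_i=1,\qquad
\rho_1\ge1-\frac{q_1(u)}v,\qquad \rho_1+\rho_2\ge1-\frac{q_2(u)}v .$$

Since $i\ge L-(L-i)_+$, we also have $\nu\ge L-P_L(v)/u$ for every $L$.

Summing the bounds on $w_i$ excludes (F1). Under (F2), we have $\rho_1>0$ and $\nu\ge1-e^{-D}/u>0$. Under (F3), we have $(\rho_1+\rho_2)\nu>1$. In both cases Lemma 4 applies.

Every sequence of these states has such a subsequence. So the conditional probability that the excess reaches $\log N$ tends to 1 uniformly over them. ∎

### 4.3 Analysis of MO

Define

$$R^*(D)=\sup_{L\ge1}\ \sup_{0<u\le1}R_L\bigl(u,q_1(u)\bigr).$$

This is a nondecreasing function of $D$.

**Proposition 9.** *If $R^*(D)<1$, MO succeeds with probability bounded away from zero.*

*Proof.* Let $\sigma_0$ be the first time at which all unassigned variables have degree at most 1. No later step is bad.

Before $\sigma_0$, equality holds in (9) for $i=0$ and in (10) for $i\ge1$. Comparison with (8) gives

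$$v\,(u-e^{-D})\ge-o(1),\qquad u\,(v-q_1(u))\ge-o(1). \tag{11}$$

Suppose $\min(u,v)$ fell below $e^{-D}/2$ before $\sigma_0$. At the first such step, both would still be at least $e^{-D}/2-o(1)$. Then (11) and $q_1(u)\ge u$ would make both at least $e^{-D}-o(1)$, a contradiction. So w.h.p., throughout $T<\sigma_0$, we have $A\ge cN$ for a constant $c>0$, and $v\ge q_1(u)-o(1)$. Equality in (10) then yields

$$\rho_2=\frac{q_1(u)-q_2(u)}v+o(1)\le1-\frac{q_2(u)}{q_1(u)}+o(1).$$

Write $R^*(D)=1-4\delta$. By the third moment bound, there is a constant $L_0\ge1$ such that $\sum_{i>L_0}iw_i\le\delta$ whenever $A\ge cN$. Let $L_1+1$ be the current largest degree, and put $L=\min(L_0,L_1)$.

No variable of degree at most $L$ has been named, so $w_i=\pi_iv^i/u+o(1)$ for $i<L$. Also $w_i=0$ for $i>L_1$. Therefore

$$\nu\le\sum_i\min(i,L)\,w_i+\delta
=L-\frac{P_L(v)}u+\delta+o(1)
\le L-\frac{P_L(q_1(u))}u+\delta+o(1).$$

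Hence $\rho_2\nu\le1-3\delta+o(1)$ before $\sigma_0$.

Let $\sigma$ be the first time at which $T=\sigma_0$, or $A<cN$, or $\rho_2\nu>1-2\delta$. We have shown that $\sigma=\sigma_0$ w.h.p., so condition (c) of Lemma 5 holds.

If $Q_T>0$, the next variable is chosen in proportion to its degree. Thus $\mathbb E[X_T^2\mid\mathcal F_T]=O(1)$, and the variable has on average $\nu$ further copies, matched to uniform open slots. The drift of $Q_T$ is at most $-1+\rho_2\nu+O(1/N)$, and $b_T=O(Q_T/N)$. This gives (a).

If $Q_T=0$, then $X_T$ is known in advance and $b_T=O(X_T^2/N)$. This gives (b). ∎

## 5. Failure before the clustering transition

To prove Theorem 2, it suffices by Proposition 8 to construct a barrier at $D=D_c$.

By (1), the function $\varphi(u)=\log u+D(1-u)^K$ is nonpositive and vanishes at some $u_c\in(0,1)$. It also vanishes at 1. Its derivative satisfies $u\varphi'(u)=1-\beta(u)$, where

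$$\beta(u)=DKu(1-u)^{K-1}=D\bigl(q_1(u)-q_2(u)\bigr).$$

So $\beta=1$ at $u_c$ and, by Rolle's theorem, at a second point of $(u_c,1)$. Since $\beta$ increases up to $1/K$ and then decreases,

$$u_c<1/K,\qquad\beta(u_c)=1,\qquad\beta'(u_c)>0. \tag{12}$$

For small $t>0$, put $u_0=u_c+t$ and

$$v_0=1+\frac{\log u_0}D=q_1(u_0)+\frac{\varphi(u_0)}D=q_1(u_0)-O(t^2).$$

I claim that $O=\{u>u_0,\ v>v_0/2\}$ is a barrier. Its boundary points with $v<v_0$ satisfy (F1). Those with $v>q_1(u_0)$ satisfy (F2), because $u_c>e^{-D}$.

There remain the points $(u_0,v)$ with $v_0\le v\le q_1(u_0)$. For these, $v>q_2(u_0)$ and $e^{-D(1-v)}=u_0+O(t^2)$. Moreover,

$$P_L(v)\le(L-Dv)\,e^{-D(1-v)}+\mathbb E(Z-L)_+ .$$

Take $L=\lceil t^{-1/2}\rceil$. Both $Lt^2$ and $\mathbb E(Z-L)_+$ are $o(t)$, so $L-P_L(v)/u_0\ge Dv-o(t)$. It follows that

$$R_L(u_0,v)\ge D\bigl(v-q_2(u_0)\bigr)-o(t)=1+\beta'(u_c)\,t-o(t).$$

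By (12), condition (F3) holds for small $t$. This proves Theorem 2.

## 6. Optimality of MO for large $k$

I shall now show that Propositions 8 and 9 meet when $k$ is large. In this section $o(1)$ refers to $k\to\infty$. Write

$$z=Ku,\qquad a=KDe^{-D}.$$

Up to a factor $K/k$, the number $a$ is the mean number of degree-two variables in a clause. In these variables,

$$R_2(u,v)=\Bigl(1-\frac{q_2(u)}v\Bigr)\Bigl(2-\frac{a\,(v+2/D)}z\Bigr). \tag{13}$$

### 6.1 The equation for the threshold

Substitute $q_1=1-(1-u)^K$ and $q_1-q_2=z(1-u)^{K-1}$ in (13). For $0<u<1$ this gives

$$R_2\bigl(u,q_1(u)\bigr)-1=\frac{(1-u)^{K-1}}{q_1(u)}\,G_D(u), \tag{14}$$

where

$$G_D(u)=(1-a)\,q_1(u)-\frac{2a}D-\psi(u),\qquad
\psi(u)=(1-u)^{1-K}-(1-u)^K-(2K-1)u .$$

We have $\psi(0)=\psi'(0)=0$ and

$$\psi''(u)=K(K-1)\bigl[(1-u)^{-K-1}-(1-u)^{K-2}\bigr]\ge K(K^2-1)\,u .$$

Hence $\psi\ge z^3/8$ always, and $\psi=(1+o(1))z^3/3$ when $z\to0$. Since $q_1\le z$, for $a<1$ we obtain

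$$G_D(u)\ge0\quad\Longrightarrow\quad\frac{2a}{D(1-a)}\le z\le\sqrt{8(1-a)} . \tag{15}$$

For $D\ge1$, both $a$ and $a/D$ decrease with $D$. So $\max_{0\le u<1}G_D(u)$ is continuous and strictly increasing in $D$. I define $D_*(k)$ as the solution $D\ge1$ of

$$\max_{0\le u<1}G_D(u)=0. \tag{16}$$

To see that the solution exists for large $k$, and to locate it, fix $\theta>0$. There is a $D\in[\log K,2\log K]$ with $a=1-\theta D^{-2/3}$, and it satisfies

$$D=\log K+\log D-\log a=\log k+\log\log k+(\theta+o(1))(\log k)^{-2/3}.$$

By (15), only the values $z=yD^{-1/3}$ with $0\le y\le\sqrt{8\theta}$ matter. Uniformly in this range,

$$D\,G_D(u)=\theta y-2-\frac{y^3}3+o(1).$$

The maximum of the limit is $\frac23\theta^{3/2}-2$, which changes sign at $\theta=3^{2/3}$. This proves the existence of $D_*$ and the expansion in Theorem 3. It also shows that, at $D=D_*$, the value of $a$ tends to 1 from below.

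For comparison, (12) shows that the minimum in (1) has $z<1$. There,

$$D_c\ge(\log K-\log z)(1+z)\ge\log K-\log z+z\log K\ge\log K+\log\log K+1 .$$

Taking $z=1/\log K$ in (1) gives the matching upper bound up to $o(1)$. Thus $D_c-D_*\to1$, which completes part 3 of Theorem 3.

For the rest of the proof, fix a large $k$ and take $D$ so close to $D_*$ that $D<D_c$ and $0.999<a<1$. By monotonicity of $R^*$ and by Proposition 8, it is enough to treat these values of $D$.

### 6.2 Success below $D_*$

Let $D<D_*$ and $v=q_1(u)$. I shall bound $R_L(u,v)$ away from 1, uniformly in $L$ and $u$.

First, $R_1\le1-e^{-D}$. Next, $R_2<1$ on $(0,1)$ by (14). It is continuous, vanishes at $u=1$, and tends to $-\infty$ as $u\to0$. So $\sup_uR_2<1$.

Suppose $z\le D/10$. Then

$$K(\pi_0+\pi_1v+\pi_2v^2)=a\Bigl(\frac1D+v+\frac{Dv^2}2\Bigr)\ge z .$$

To check this, use $v\ge\frac12\min(z,1)$. For $z\le1$ the middle expression is at least $a(1+\sqrt2)v\ge z$. For $z\ge1$ it is at least $aD/8\ge z$. Consequently, for $L\ge2$,

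$$P_{L+1}(v)-P_L(v)=\sum_{i\le L}\pi_iv^i\ge u,$$

and so $R_L\le R_2$ for all $L\ge2$.

Suppose $z>D/10$. Since $D<D_c$, we have $u\le e^{-D(1-v)}$, and therefore

$$P_L(v)\ge e^{-D(1-v)}(L-Dv)_+\ge u\,(L-Dv).$$

For $k$ large this gives $R_L\le D(q_1-q_2)\le Dze^{-z/2}\le\frac12$.

Thus $R^*(D)<1$, and Proposition 9 proves part 1 of Theorem 3.

### 6.3 A barrier above $D_*$

Let $D>D_*$, and choose $u_0$ with $G_D(u_0)>0$. By (15), the number $z_0=Ku_0$ satisfies $4/D<z_0<1/10$. I claim that

$$O=\bigl\{(u,v):\ v>1/D,\ \ z>\min(z_0,4v)\bigr\}$$

is a barrier. It contains $(1,1)$, and $uv$ is bounded below on it. Its boundary has four parts.

1. *The segment $v=1/D$, $z\ge4/D$.* Here $Ke^{-D(1-v)}=ea/D<z$, so (F1) holds.

2. *The segment $z=4v$, $1/D\le v\le z_0/4$.* Since $q_2\le z^2/2$, we have $q_2/v\le2z<1/5$. Also $a(v+2/D)/z\le3/4$. By (13), $R_2>\frac45\cdot\frac54=1$, so (F3) holds.

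3. *The segment $u=u_0$, $z_0/4\le v\le q_1(u_0)$.* Here (13) has the form $c_0-c_1v-c_2/v$, with $c_2=q_2(u_0)\bigl(2-2a/(Dz_0)\bigr)>0$, so it is concave in $v$. It exceeds 1 at the lower endpoint by the previous case, and at the upper endpoint by (14). Hence (F3) holds throughout.

4. *The segment $u=u_0$, $v>q_1(u_0)$.* Since $z_0>a/D=Ke^{-D}$, condition (F2) holds.

Proposition 8 now proves part 2 of Theorem 3.

## 7. Conclusions and perspectives

The poissonian bound of [1, 2] can be lowered from $\alpha_c$ exactly to the threshold of GUC, for every $k\ge3$. The agreement of that threshold with $\alpha_c$ at large $k$ holds to leading order only. Knowing the occurrences recovers the missing term $(\log\log k)/k$, but no degree-aware heuristic recovers the remaining $1/k$.

The proofs use the form of the constraints only through the fact that a unit clause forces a single uniformly distributed value. The three theorems therefore hold with the same thresholds for the uniformly random, uniquely extendible constraints considered in [1, 2], over any fixed domain with at least two values.

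Some questions remain open. I have proved that $\kappa$ exists but have not evaluated it; the numerical fit in [1] suggests $\kappa\approx2.15$. I have not identified the best degree-aware rule for small $k$, nor estimated how large $k$ must be in Theorem 3. Finally, the bounds do not cover rules that inspect a slot without assigning its variable, or that read the right-hand sides of longer clauses. It would be interesting to know how much of the last $1/k$ a bounded amount of such inspection can recover.
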